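# A Strongly Polynomial Algorithm for Saddle-Point Problems on Two Combinatorial Polyhedra Given by Optimization Oracles: Cost Rounding and Capacity Rounding Combined

Claude

*Autonomous unpublished manuscript*

## Abstract

Tardos solved the minimum-cost circulation problem in strongly polynomial time by rounding costs, and Fujishige did so by rounding capacities. We combine the two approaches for problems in which both the costs and the capacities are exponentially many real numbers hidden in oracles.

Let $P$ and $R$ be nonempty polyhedra defined by inequalities with integer coefficients and arbitrary right-hand sides. Each is given by a linear optimization oracle, which certifies unboundedness by an integer ray. Let $B$ be an integer matrix, and let $K$ bound the absolute values of all these integers. We find an exact saddle point of $c\cdot x+y\cdot(Bx-b)$ on $P\times R$, or decide that none exists, with a number of arithmetic operations and oracle calls polynomial in the dimensions and $\log K$. Separable quadratic terms with arbitrary coefficients, convex in $x$ and concave in $y$, may be included. In particular, the Lovász extension of any submodular function can be minimized over a submodular flow polytope in strongly polynomial time.

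## 1. Introduction

É. Tardos [16] obtained the first strongly polynomial algorithm for minimum-cost circulations by rounding the costs, and S. Fujishige [8] obtained a dual algorithm by rounding the capacities. An algorithm is *strongly polynomial* if its number of arithmetic operations is polynomial in the dimensions alone and, on rational input, all its numbers have polynomial size. Tardos [17] extended her result to linear programs with small integer matrices.

Fujishige pointed to submodular flows as a further target. There the capacities are the exponentially many values of a set function. That problem was solved by Frank and Tardos [7] and by Fujishige, Röck and Zimmermann [9].

In these results the costs form an explicit list, which can be rounded. The symmetry between costs and capacities is restored in the problem

$$\min_{x\in P}\ \max_{y\in R}\ y\cdot x. \tag{1.1}$$

If $R=\{y\mid a_j\cdot y\le\gamma_j\ (j\in J)\}$, then (1.1) is the linear program

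$$\min\Big\{\sum_j\gamma_j\lambda_j\ \Big|\ \sum_j\lambda_ja_j\in P,\ \lambda\ge0\Big\}. \tag{1.2}$$

Its costs are the right-hand sides of $R$, and its capacities are those of $P$. It may have exponentially many rows and exponentially many columns, so that neither kind of data can be read, let alone rounded. To our knowledge, no strongly polynomial algorithm was known for (1.1) even when $P$ and $R$ are the base polytopes of two submodular functions.

In the present paper we solve (1.1) with a strongly polynomial number of operations and oracle calls whenever $P$ and $R$ have small integer constraint coefficients and are given by linear optimization oracles. The precise statement, in Section 2, also allows a small integer coupling matrix and weighted squares of small integer linear forms. Such problems are called extended linear-quadratic programs [15].

Instead of rounding the data, we round vectors computed from the oracle answers. This is justified by a strengthening of monotonicity, based on the equisignum vectors of [8]. The strengthened property is preserved by inversion of maps, the operation which exchanges costs and capacities. One procedure can therefore be used twice, once inside the other. The outer copy varies the costs and finds tight constraints of $P$, as in Tardos's algorithm. The inner copy varies the capacities and finds tight constraints of $R$, as in Fujishige's.

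The ellipsoid method solves (1.1) in time depending on the sizes of the right-hand sides (see [10], [6]). The strongly polynomial methods of [10] and Jiang [11] need a minimizer of small size, whereas here both optimal strategies may have arbitrarily large size. The bound of Dadush, Végh and Zambelli [3] for optimization in the oracle model also depends on the right-hand sides.

For quadratic objectives, Végh [18] treated network flows. Very recently, Cui, Li and Miao [2] have treated separable convex quadratic programs with an explicit small integer matrix. Our practice of solving an equality-constrained trial problem and estimating the scale of its error follows [18].

## 2. Definitions and Preliminaries

We write $\|\cdot\|$ for the largest absolute value of an entry of a vector or matrix. The set of integer vectors $a$ with $\|a\|\le K$ is denoted by $I(K)$, the dimension being understood. Throughout, $K\ge2$ is an integer.

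A *$K$-polyhedron* is a nonempty set

$$P=\{x\mid a\cdot x\le\beta_a\ (a\in\mathcal A)\},\qquad \mathcal A\subseteq I(K),\quad \beta_a\in\mathbb R. \tag{2.1}$$

The algorithm knows $K$ but not the system (2.1). Given an integer vector $z$, an *oracle* for $P$ returns one of the following:

- a *point*: some $v\in P$ maximizing $z\cdot v$;
- a *ray*: some $e\in I(K)$ with $P+e\subseteq P$ and $z\cdot e>0$.

Rays do not occur for polytopes. In general, Lemma 4 below shows that suitable rays exist once $K$ is replaced by $(nK)^n$, where $n$ is the dimension.

For a convex set $X$ and $x\in X$, let $N_X(x)$ be the set of vectors $u$ such that $x$ maximizes $u$ on $X$. Put $N_X(x)=\emptyset$ for $x\notin X$. For (2.1), $N_P(x)$ is the cone generated by the rows tight at $x$.

Let $P\subseteq\mathbb R^n$ and $R\subseteq\mathbb R^m$ be $K$-polyhedra. We consider

$$L(x,y)=c\cdot x+\tfrac12x\cdot Qx+y\cdot(Bx-b)-\tfrac12y\cdot Sy. \tag{2.2}$$

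Here $b$ and $c$ are real vectors and $B$ is an integer matrix with $\|B\|\le K$. Each of $Q$ and $S$ is given as a sum of terms $q\,aa^{\mathsf T}$ with real $q\ge0$ and $a\in I(K)$. For example, they may be zero or any nonnegative diagonal matrices. A *saddle point* is a pair $(x^*,y^*)\in P\times R$ such that $L(x^*,y)\le L(x^*,y^*)\le L(x,y^*)$ for all $(x,y)\in P\times R$.

**Theorem.** *Let $P$ and $R$ be $K$-polyhedra given by oracles, and let $L$ be as in (2.2). A deterministic algorithm finds a saddle point of $L$ or decides that none exists. Its number of arithmetic operations, comparisons and oracle calls is polynomial in $n$, $m$, $\log K$ and the number of terms of $Q$ and $S$. The oracles receive only integer vectors of size polynomial in $n$, $m$ and $\log K$. If the input and the oracle answers are rational, every number computed has size polynomial in their sizes.*

We call a rational number, vector or matrix *short* if its size is bounded by a polynomial in the dimensions and $\log K$. A *linear test* on a real vector asks for the sign of a linear form in its entries with short coefficients. In the next three lemmas, which are known, the dimension is $n$ and a positive integer $N$ takes the place of $K$. Define

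$$\Pi(N)=2^{n^2}(4nN)^n,\qquad U(N)=(nN\,\Pi(N)+1)^n. \tag{2.3}$$

**Lemma 1** ([12]). Given $\alpha\in\mathbb Q^n$ and $N$, one can find in polynomial time an integer $p$ and an integer vector $z$ with $1\le p\le\Pi(N)$ and $\|p\alpha-z\|\le1/(4nN)$. □

We include the proof of the Frank–Tardos lemma because we need to know how it accesses its input.

**Lemma 2** ([7]). Let $g\in\mathbb R^n$ be accessible by linear tests. In time polynomial in $n$ and $\log N$ one can find

(i) vectors $v_1,\dots,v_k\in I(\Pi(N))$, $k\le n$, whose span contains $g$ and which are orthogonal to every $a\in I(N)$ with $a\cdot g=0$;

(ii) a vector $\tilde g\in I(U(N))$ such that $a\cdot\tilde g$ and $a\cdot g$ have the same sign for every $a\in I(N)$.

(Proof) Start with $w=g$. While $w\ne0$, put $\mu=\|w\|$. By bisection find a short $\alpha$ with $\|\alpha\|=1$ and $\|\alpha-w/\mu\|\le1/(4nN\Pi(N))$, agreeing with $w/\mu$ in the entries equal to $0$ or $\pm1$. Lemma 1 gives $p$ and the next vector $v_i$. Replace $w$ by $w'=pw-\mu v_i$.

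The support of $w'$ is strictly smaller than that of $w$, so there are at most $n$ steps. The entries of $w$ remain short linear forms in $g$.

For $a\in I(N)$ we have $|a\cdot w'|\le\mu/2$. Hence $a\cdot w$ has the sign of $a\cdot v_i$ if this is nonzero, and the sign of $a\cdot w'$ otherwise. Thus $a\cdot g$ has the sign of the first nonzero $a\cdot v_i$, and vanishes if there is none. This proves (i), and (ii) holds with $\tilde g=\sum_i(nN\Pi(N)+1)^{k-i}v_i$. □

**Lemma 3** (cf. [10], [14]). There is a procedure CUT$(N)$ which proposes short vectors $z_1,z_2,\dots$ and receives a real vector $g_k$ as the answer to $z_k$. It uses the answers only through linear tests and stops in time polynomial in $n$ and $\log N$. Whatever the answers are,

$$\text{for every } z\in I(N) \text{ there is a } k \text{ with } g_k\cdot(z-z_k)\ge0. \tag{2.4}$$

(Proof) By [10, Theorem 6.4.1], one can decide in oracle-polynomial time whether a polyhedron is empty, given a strong separation oracle and a bound on the size of its defining inequalities. Run that algorithm with a bound valid for $\emptyset$ and for all sets $\{z\}$ with $z\in I(N)$. Its queries are the proposals.

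If $g_k=0$, stop, since (2.4) holds. Otherwise use Lemma 2(ii) to replace $g_k$ by a nonzero integer vector with the same sign on $z-z_k$ for every $z\in I(N)$. Its size is bounded by a fixed polynomial in $n$, $\log N$ and the size of $z_k$. Return it as the separating vector.

These replies are correct for $\emptyset$, so the algorithm declares emptiness in polynomial time. If (2.4) failed for some $z$, the same replies would be correct for $\{z\}$, a contradiction. □

We say that $d\in\mathbb R^n$ is *$K$-equisignum* to $w\in\mathbb R^n$, and write $d\sqsubseteq_Kw$, if

$$a\cdot w\ge0\ \Longrightarrow\ a\cdot d\ge0\qquad(a\in I(K)). \tag{2.5}$$

Equivalently, $a\cdot d>0$ implies $a\cdot w>0$ for all $a\in I(K)$. The notion used in [8] is the case in which $a$ ranges over the signed unit vectors. The following standard decomposition (cf. [1]) replaces the decomposition of a circulation into cycles.

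**Lemma 4.** Every $w\in\mathbb R^n$ is a sum of at most $n$ terms $\lambda_jd_j$ with $\lambda_j>0$, $0\ne d_j\in I((nK)^n)$ and $d_j\sqsubseteq_Kw$.

(Proof) The vectors $d$ satisfying (2.5) form a polyhedral cone which contains $w$ and lies in an orthant. By Cramer's rule, its extreme rays have generators in $I((nK)^n)$. Apply Carathéodory's theorem. □

A set-valued map $G$ on $\mathbb R^n$ is called *$K$-monotone* if

$$d\cdot(g-g')\ge0\quad\text{whenever } g\in G(w),\ g'\in G(w'),\ d\sqsubseteq_Kw-w'. \tag{2.6}$$

Ordinary monotonicity is the case $d=w-w'$. A $K$-monotone map is $K'$-monotone for every $K'\ge K$, and a sum of $K$-monotone maps is $K$-monotone.

**Lemma 5.**

(i) Constant maps, the maps $x\mapsto q(a\cdot x)a$ with $q\ge0$ and $a\in I(K)$, and $N_P$ for a $K$-polyhedron $P$ are $K$-monotone.

(ii) Let $G$ be $K$-monotone on $\mathbb R^n$, and let $Z$ be an integer matrix with $n$ rows and $\|Z\|\le K'$, where $K'\ge1$. Then $\xi\mapsto Z^{\mathsf T}G(x_0+Z\xi)$ is $nKK'$-monotone.

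(iii) If $G$ is $K$-monotone on $\mathbb R^n$, then $G^{-1}$ is $(nK)^n$-monotone.

(Proof) (i) Let $d\sqsubseteq_Kx-x'$. Then $(a\cdot d)(a\cdot(x-x'))\ge0$ for $a\in I(K)$, which settles the linear maps. A row $a$ of $P$ tight at $x$ has $a\cdot(x-x')\ge0$, and so $a\cdot d\ge0$. Likewise a row tight at $x'$ has $a\cdot d\le0$. This gives (2.6) for $N_P$.

(ii) If $d\sqsubseteq_{nKK'}\xi-\xi'$, then $Zd\sqsubseteq_KZ(\xi-\xi')$, because $Z^{\mathsf T}a\in I(nKK')$ for $a\in I(K)$.

(iii) Let $g\in G(w)$, $g'\in G(w')$ and $d\sqsubseteq_{(nK)^n}g-g'$. Write $w-w'=\sum\lambda_jd_j$ by Lemma 4. From (2.6) we have $d_j\cdot(g-g')\ge0$. Since $d_j\in I((nK)^n)$, it follows that $d_j\cdot d\ge0$. Hence $d\cdot(w-w')\ge0$. □

From now on we put

$$H=(nK)^n,\qquad\Delta=(nH)^n. \tag{2.7}$$

Let $P_h$ be the set of maximizers of $h$ on $P$. For integer vectors $h$ and $z$, define $h\oplus z=(nH\|z\|+1)h+z$.

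**Lemma 6.** Let $P\subseteq\mathbb R^n$ be a $K$-polyhedron with an oracle.

(i) If $z\sqsubseteq_Hu$, then $P_u\subseteq P_z$.

(ii) Let $h$ and $z$ be integer vectors with $P_h\ne\emptyset$. An oracle answer for $P$ and $h\oplus z$ is a correct answer for $P_h$ and $z$. If $z$ has maximizers on $P_h$, they form the set $P_{h\oplus z}$.

(Proof) (i) For $v\in P_u$ and $x\in P$, write $x-v=\sum\lambda_jd_j$ by Lemma 4. Every row $a$ tight at $v$ has $a\cdot d_j\le0$, so $u\cdot d_j\le0$. As $d_j\in I(H)$, we get $z\cdot d_j\le0$. Thus $z\cdot x\le z\cdot v$.

(ii) We have $h\sqsubseteq_Hh\oplus z$. By (i), every maximizer of $h\oplus z$ lies in $P_h$, where $h$ is constant. A returned ray $e$ satisfies $h\cdot e\ge0$ by (2.5), and $h\cdot e\le0$ because $P_h\ne\emptyset$. So it is a ray of $P_h$ with $z\cdot e>0$. Both assertions follow. □

A map $F:\mathbb R^n\to\mathbb R^n$ is called *$K$-admissible* if it is continuous, $K$-monotone and strongly monotone. The last condition means that $(F(x)-F(x'))\cdot(x-x')\ge\delta\|x-x'\|_2^2$ for some $\delta>0$ and all $x,x'$.

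For such a map and a nonempty closed convex set $X$, there is exactly one $x$ with $-F(x)\in N_X(x)$ [5, Theorem 2.3.3]. We denote it by $\mathrm{sol}(F,X)$. For a $K$-admissible $F$ and a $K$-polyhedron $P$, put

$$x^*=\mathrm{sol}(F,P),\qquad u^*=-F(x^*),\qquad x(u)=\mathrm{sol}(F+u,\mathbb R^n)=F^{-1}(-u). \tag{2.8}$$

Thus $x^*\in P_{u^*}$ and $x(u^*)=x^*$. The next lemma serves as our proximity lemma.

**Lemma 7.** If $v\in P_u$ and $0\ne d\sqsubseteq_Hu-u^*$, then $d\cdot(v-x(u))>0$.

(Proof) For small $\varepsilon>0$, the vector $u'=u-\varepsilon d$ still satisfies $d\sqsubseteq_Hu'-u^*$. Write

$$v-x(u)=(v-x^*)+(x(u^*)-x(u'))+(x(u')-x(u)). \tag{2.9}$$

By Lemma 5, $N_P^{-1}$ and $F^{-1}$ are $H$-monotone. So the first two terms have nonnegative inner product with $d$. Since $F(x(u'))-F(x(u))=\varepsilon d\ne0$, strong monotonicity makes the inner product with the third term positive. □

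## 3. A Strongly Polynomial Algorithm

An *affine problem* for $F$ consists of a vector $u$ and an affine subspace $E$. Solving it means finding $x=\mathrm{sol}(F+u,E)$ together with $F(x)$.

The first two procedures take a $K$-admissible map $F$ on $\mathbb R^n$ and a $K$-polyhedron $P$ with an oracle. They access $F$ only through affine problems. The first one either reports that $u^*=0$ or finds a nonzero integer vector which is maximized on $P$ at $x^*$.

**Procedure ROUND$(F,P)$**

**(a)** (Finding the scale of $u^*$.) Run CUT$(\Delta)$. For each proposal $z_k$, multiply it by its least common denominator to get an integer vector $z$, and call the oracle with $z$.

- If a ray $e$ is returned, answer $e$.
- If a point $v$ is returned and $z\cdot x(0)\le z\cdot v$, put $t=0$ and answer $v-x(0)$.
- For any other returned point $v$, compute $x=\mathrm{sol}(F,\{x'\mid z\cdot x'=z\cdot v\})$. Define $t$ by $F(x)=-tz$, and answer $v-x$.

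Let $M$ be the largest value of $t\|z\|$, or $0$ if only rays were returned. If $M=0$, report "$u^*=0$" and stop.

**(b)** (Approximating $u^*$.) Put $\sigma=n^2H\Delta\,U(\Delta)$. For $N=2,4,8,\dots$ do the following.

Put $\eta=n^2H\Delta M/N$ and run CUT$(N)$. For each proposal $z_k$, call the oracle with its integer multiple as in (a).

- If a ray $e$ is returned, answer $e$ and record the inequality $e\cdot w\le0$.
- If a point $v$ is returned, apply Lemma 2(ii) with parameter $\Delta$ to $v-x(\eta z_k)$. Answer the resulting vector $\tilde g_k$, and record the condition

$$\|z_k-w\|\le\Delta\,\tilde g_k\cdot(z_k-w). \tag{3.1}$$

Let $T$ be the number of proposals in this run. Let $\Omega$ be the polytope defined by $\|w\|\le N$ and the conditions recorded in this run. Find $w\in\Omega$ by linear programming, and go to (c) if

$$\|w\|\ge8nH\,\Pi(H)\,\sigma T. \tag{3.2}$$

**(c)** (Rounding.) Apply Lemma 1 with parameter $H$ to $w/\|w\|$, and return the integer vector obtained.

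(End)

The second procedure computes $\mathrm{sol}(F,P)$. It optimizes over faces $P_h$ by Lemma 6(ii).

**Procedure SOLVE$(F,P)$**

**Step 0:** Put $h\leftarrow0$.

**Step 1:** Obtain $x_0\in P_h$ from the oracle. Start with a matrix $Z$ having no columns, and repeat the following.

Compute an integer matrix $C$ whose rows form a basis of $\ker Z^{\mathsf T}$. Maximize and minimize each row on $P_h$. If every row is constant on $P_h$, put $E=\{x\mid Cx=Cx_0\}$ and go to Step 2.

Otherwise we have a row $z$ and a vector $g$ with $z\cdot g\ne0$, where $g$ is a returned ray or the difference of two returned points. Apply Lemma 2(i) with parameter $K$ to $g$. Append to $Z$ one vector $v_i$ with $z\cdot v_i\ne0$.

**Step 2:** If $Z$ has no columns, go to Step 3. Otherwise put

$$\kappa=\det(Z^{\mathsf T}Z),\qquad Y=\kappa(Z^{\mathsf T}Z)^{-1}Z^{\mathsf T},\qquad K'=nK\max\{\|Z\|,\|Y\|\}, \tag{3.3}$$

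$$P'=\{\xi\mid x_0+Z\xi\in P_h\},\qquad F'(\xi)=Z^{\mathsf T}F(x_0+Z\xi). \tag{3.4}$$

Run ROUND$(F',P')$, with $K'$ and the dimension of $\xi$ in place of $K$ and $n$. If it reports "$u^*=0$", go to Step 3. If it returns $\zeta$, put $h\leftarrow h\oplus Y^{\mathsf T}\zeta$ and go to Step 1.

**Step 3:** Solve the affine problem $(0,E)$ and return its solution.

(End)

The matrix $Y$ is integral and $YZ=\kappa I$. The calls made by ROUND in Step 2 are therefore translated as follows.

- An objective $\zeta$ on $P'$ becomes $Y^{\mathsf T}\zeta$ on $P_h$.
- A returned point $v$ becomes $Y(v-x_0)/\kappa$, and a returned ray $e$ becomes $Ye$.
- An affine problem $(u,E')$ for $F'$ becomes $(Y^{\mathsf T}u/\kappa,\ x_0+ZE')$ for $F$.

We now give the main algorithm. It treats $\delta$ as a positive infinitesimal: a rational function of $\delta$ is given the sign it has for all sufficiently small $\delta>0$. Put $Q_\delta=Q+\delta I$ and $S_\delta=S+\delta I$.

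**Algorithm**

**Step 1** (cost rounding): Define

$$F(x)=c+Q_\delta x+B^{\mathsf T}(S_\delta+N_R)^{-1}(Bx-b). \tag{3.5}$$

Run SOLVE$(F,P)$ with $(mK)^{m+1}$ in place of $K$. Solve each of its affine problems by Step 2. When it ends, go to Step 3.

**Step 2** (capacity rounding): Given $u$ and $E=\{x\mid Cx=Cv\}$, define

$$G(y)=b+S_\delta y-B(Q_\delta+N_E)^{-1}(-c-u-B^{\mathsf T}y). \tag{3.6}$$

Run SOLVE$(G,R)$ with $(n\max\{K,\|C\|\})^{n+1}$ in place of $K$. Solve each of its affine problems, given by $u'$ and $\{y\mid C'y=C'v'\}$, by the linear system

$$\begin{aligned}Q_\delta x+B^{\mathsf T}y+C^{\mathsf T}\pi&=-c-u,&\qquad Cx&=Cv,\\ S_\delta y-Bx+C'^{\mathsf T}\pi'&=-b-u',& C'y&=C'v'.\end{aligned} \tag{3.7}$$

This gives $y$ and $G(y)=b+S_\delta y-Bx$. From the last such system, pass $x$ and $F(x)=c+Q_\delta x+B^{\mathsf T}y$ back to Step 1.

**Step 3:** Let $(x_\delta,y_\delta)$ be the solution of the last system (3.7). If it has a finite limit as $\delta\downarrow0$, return the limit. Otherwise report that there is no saddle point.

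(End)

We estimate the complexity here and prove correctness in Section 4. We use two facts shown there: Step 1 of SOLVE is entered at most $n+1$ times, and (b) of ROUND ends at a short value of $N$.

First consider one run of SOLVE. The columns of $Z$ always lie in $I(\Pi(K))$, for the value of $K$ with which SOLVE was called. Hence $C$, $Y$, $K'$ and $\zeta$ obey size bounds which do not depend on the iteration. Each update adds only a polynomial amount to the size of $h$. All oracle queries are therefore short. So are the data of $\Omega$, and a short point of $\Omega$ can be found in polynomial time.

Thus SOLVE takes polynomially many steps, counting an oracle call, a linear test or an affine problem as one step. Inspection of the two procedures also shows the following.

(P1) Each affine subspace has the form $\{x\mid Cx=Cv\}$, where $v$ is an oracle point and $C$ is a short integer matrix with independent rows (possibly none).

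(P2) Each vector $u$ is either zero or a short matrix times $F(x)$, where $x$ solves an earlier affine problem with $u=0$.

(P3) Every decision depending on the real data is a linear test on oracle points and on the results of at most two affine problems.

(P4) The last affine problem has $u=0$.

The algorithm nests SOLVE only to depth two, and the parameters replacing $K$ are short. It therefore makes polynomially many oracle calls and linear tests, and solves polynomially many systems (3.7).

It remains to control the dependence on $\delta$ and the sizes of the numbers. The matrix of (3.7) is nonsingular for every $\delta>0$. Indeed, a solution of the homogeneous system has $x\cdot Q_\delta x+y\cdot S_\delta y=0$, so $x$ and $y$ vanish, and then so do $\pi$ and $\pi'$. Its determinant and cofactors are polynomials in $\delta$ of degree at most $n+m$. We compute them by Gaussian elimination at $\delta=1,\dots,n+m+1$ and interpolation, which is strongly polynomial [4].

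By (P2) and (P4), a nonzero $u$ is derived from a system with $u=0$ and $u'=0$. A nonzero $u'$ is derived from a system with the current $u$ and with $u'=0$. Hence every solution of (3.7) arises from the input, the oracle points and short numbers by at most three successive linear solves. It can be stored as a vector of polynomials over a common denominator, all of degree $O(n+m)$.

By (P3), each test is decided from the lowest nonzero coefficients of polynomials of degree $O(n+m)$. The same is true of Step 3. For rational data, all these coefficients have polynomial size, because the depth of the computation is bounded. This proves the complexity assertions of the Theorem.

## 4. The Validity of the Algorithm

We begin with ROUND, using the notation (2.8).

**Lemma 8.** Let $W\ge1$ be a short bound on $\|z\|$ for the integer vectors used in (a). Then

$$\frac{M}{nHW}\le\|u^*\|\le n^2H\Delta M. \tag{4.1}$$

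(Proof) Consider a proposal for which a point $v$ is returned. In the third case of (a), $z\cdot(x-x(0))<0$ and $F(x)-F(x(0))=-tz$, so strong monotonicity gives $t>0$. In both cases with a point, therefore, $t\ge0$, $v\in P_{tz}$, and the answer $g_k=v-x(tz)$ satisfies

$$z\cdot g_k\ge0,\quad\text{with equality if } t>0. \tag{4.2}$$

Suppose $t>nH\|u^*\|$. Every $a\in I(H)$ with $a\cdot z>0$ has $a\cdot z\ge1$, and so $a\cdot(tz-u^*)>0$. Thus $0\ne z\sqsubseteq_Htz-u^*$, and Lemma 7 contradicts (4.2). Hence $t\le nH\|u^*\|$, which proves the first inequality.

For the second inequality we may assume $u^*\ne0$. By Lemma 4 with parameter $H$, write $u^*=\sum\lambda_jd_j$ with $d_j\in I(\Delta)$. Let $\lambda$ be the largest coefficient and $d$ its vector, so that $\lambda\ge\|u^*\|/(n\Delta)$. If $a\in I(H)$ and $a\cdot d>0$, then $a\cdot u^*>0$. Consequently all $a\cdot d_j$ are nonnegative and $a\cdot u^*\ge\lambda$.

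Suppose $nHM<\lambda$. Then $-d\sqsubseteq_Htz-u^*$ for every proposal with a returned point. Lemma 7 and (4.2) give $g_k\cdot d<0\le g_k\cdot z_k$. For a returned ray $e$ we have $e\cdot u^*\le0$, and so $e\cdot d\le0<e\cdot z_k$.

Thus $d$ violates (2.4). Hence $nHM\ge\lambda$, as required. □

In particular, $M=0$ if and only if $u^*=0$. Assume from now on that $M>0$.

**Lemma 9.** In each run of (b), $\Omega$ contains $w^*=u^*/\eta$ and has diameter at most $2\sigma T$ in the norm $\|\cdot\|$.

(Proof) By (4.1), $\|w^*\|\le N$. The inequalities $e\cdot w\le0$ hold at $w^*$, since $u^*$ has a maximizer on $P$.

To verify (3.1), write $z_k-w^*=\sum\lambda_jd_j$ by Lemma 4 with parameter $H$. Lemma 7 gives $d_j\cdot(v-x(\eta z_k))>0$. Since $d_j\in I(\Delta)$, the integer $d_j\cdot\tilde g_k$ is positive as well. Therefore

$$\tilde g_k\cdot(z_k-w^*)\ge\sum_j\lambda_j\ge\|z_k-w^*\|/\Delta. \tag{4.3}$$

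Rounding has thus turned a strict inequality of unknown strength into one with a known margin.

Now take any $w\in\Omega$. Write $w=\sum\lambda_jd_j$ by Lemma 4 with parameter $K$, and put $z=\sum\lfloor\lambda_j\rfloor d_j$. All $d_j$ lie in a common orthant with $w$, so

$$z\in I(N),\qquad z\sqsubseteq_Kw,\qquad\|z-w\|\le nH. \tag{4.4}$$

Every returned ray satisfies $e\cdot z\le0<e\cdot z_k$. Hence the index $k$ supplied by (2.4) belongs to a returned point, and $\tilde g_k\cdot(z_k-z)\le0$. From (3.1) and (4.4),

$$\|z_k-w\|\le\Delta\,\tilde g_k\cdot(z-w)\le\Delta\cdot nU(\Delta)\cdot nH=\sigma. \tag{4.5}$$

Thus $\Omega$ is covered by $T$ cubes of side $2\sigma$. Since $\Omega$ is convex, so is the segment joining any two of its points. Each cube covers a part of that segment of length at most $2\sigma$, which proves the lemma. □

By (4.1), $\|w^*\|\ge N/(n^3H^2\Delta W)$. The number $\sigma$ does not depend on $N$, and $T$ is polynomial in $n$ and $\log N$. Lemma 9 therefore shows that (3.2) is reached at a short value of $N$. At that time

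$$\|w-w^*\|\le2\sigma T\le\frac{\|w\|}{4nH\,\Pi(H)}. \tag{4.6}$$

Let $p$ and $z$ be given by Lemma 1 in (c). Then $z\ne0$, because $w/\|w\|$ has an entry $\pm1$. By (4.6),

$$\Big\|\frac{p}{\|w\|}\,w^*-z\Big\|\le\frac1{2nH}. \tag{4.7}$$

Hence $a\cdot z\ge1$ implies $a\cdot w^*>0$ for every $a\in I(H)$. That is, $z\sqsubseteq_Hu^*$. Lemma 6(i) gives $x^*\in P_z$, and ROUND is correct.

Next we show that SOLVE maintains $x^*\in P_h$. This holds for $h=0$, and whenever it holds we have $x^*=\mathrm{sol}(F,P_h)$.

The direction space of the face $P_h$ is defined by equations $a\cdot g=0$ with $a\in I(K)$. By Lemma 2(i), every column appended to $Z$ in Step 1 lies in this space. It is independent of the earlier columns, since $z$ is orthogonal to them but not to it. So Step 1 ends after at most $n$ appends, and $E$ is then the affine hull of $P_h$.

If $Z$ has no columns, then $E=\{x^*\}$. Otherwise $P'$ is a full-dimensional $K'$-polyhedron with an oracle. The map $F'$ is $K'$-admissible by Lemma 5(ii) and the independence of the columns of $Z$. The point $\mathrm{sol}(F',P')$ corresponds to $x^*$.

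If ROUND reports "$u^*=0$", then $Z^{\mathsf T}F(x^*)=0$, and Step 3 returns $x^*$. If it returns $\zeta$, then $Y^{\mathsf T}\zeta$ is nonconstant on $P_h$ and is maximized there at $x^*$. By Lemma 6(ii), the new face contains $x^*$ and has smaller dimension. Thus SOLVE is correct and enters Step 1 at most $n+1$ times.

We turn to the main algorithm, first with a fixed real $\delta>0$. The maps $(S_\delta+N_R)^{-1}$ and $(Q_\delta+N_E)^{-1}$ are everywhere defined, single-valued and Lipschitz, by strong monotonicity. Lemma 5(i), (iii) and (ii), applied in that order, show that (3.5) and (3.6) satisfy (2.6) with the parameters stated in the algorithm. The terms $Q_\delta x$ and $S_\delta y$ make them strongly monotone. Hence SOLVE applies to both.

The first line of (3.7) says that $x=(Q_\delta+N_E)^{-1}(-c-u-B^{\mathsf T}y)$. The second line then says that $y$ solves the affine problem posed for $G$. By the correctness of SOLVE$(G,R)$, the last system of Step 2 gives a pair with

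$$-(c+u+Q_\delta x+B^{\mathsf T}y)\in N_E(x),\qquad-(b+S_\delta y-Bx)\in N_R(y). \tag{4.8}$$

The second relation means $y=(S_\delta+N_R)^{-1}(Bx-b)$. The first then means $x=\mathrm{sol}(F+u,E)$. So Step 2 answers the affine problems of Step 1 correctly.

Define the monotone map

$$\Phi(x,y)=(c+Qx+B^{\mathsf T}y,\ \ b+Sy-Bx). \tag{4.9}$$

The saddle points of $L$ are exactly the points $s$ with $-\Phi(s)\in N_{P\times R}(s)$. By the correctness of SOLVE$(F,P)$, the final pair $s_\delta=(x_\delta,y_\delta)$ satisfies

$$-\Phi(s_\delta)-\delta s_\delta\in N_{P\times R}(s_\delta). \tag{4.10}$$

Now let $\delta$ be infinitesimal. The oracle queries depend on $\delta$ only through the outcomes of tests. Any finite initial part of the symbolic run therefore agrees, with the same oracle answers, with a run for every sufficiently small real $\delta>0$. The length of the real runs is bounded independently of $\delta$. So the symbolic run ends within the same bound, and its rational function $s_\delta$ satisfies (4.10) for all small $\delta>0$.

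If $s_\delta$ has a finite limit, passing to the limit in (4.10) shows that it is a saddle point. Conversely, let $s$ be a saddle point. Monotonicity of $\Phi+N_{P\times R}$ and (4.10) give $s_\delta\cdot(s-s_\delta)\ge0$, so $\|s_\delta\|_2\le\|s\|_2$. A rational function which is bounded near $0$ has a finite limit there. Hence Step 3 is correct, and the Theorem is proved. □

## 5. Concluding Remarks

The Theorem lets the costs of a flow problem be as general as the capacities of a submodular flow problem. Let $(V,A)$ be a directed graph with finite capacities $\underline c$ and $\bar c$. Let $\rho:2^V\to\mathbb R$ and $\gamma:2^A\to\mathbb R$ be submodular functions given by evaluation oracles, with $\rho(\emptyset)=\rho(V)=\gamma(\emptyset)=0$. Write $\partial x(X)$ for the net flow out of $X$, and put

$$P=\{x\mid\underline c\le x\le\bar c,\ \ \partial x(X)\le\rho(X)\ (X\subseteq V)\}, \tag{5.1}$$

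$$R=\{y\mid y(X)\le\gamma(X)\ (X\subseteq A),\ \ y(A)=\gamma(A)\}. \tag{5.2}$$

The Lovász extension of $\gamma$ is $\hat\gamma(x)=\max_{y\in R}y\cdot x$ (see [13]). It is the cost of the flow $x$ under the worst cost vector in $R$.

**Corollary 1.** If the polytope (5.1) is nonempty, $\hat\gamma$ can be minimized over it in strongly polynomial time.

(Proof) Both polytopes have coefficients $0,\pm1$. Linear optimization is strongly polynomial on $P$ by [7], with submodular function minimization as in [10], and on $R$ by the greedy algorithm. Apply the Theorem to $L(x,y)=y\cdot x$. A saddle point exists because both sets are compact and convex. □

For modular $\gamma$ and $\rho=0$, this is the minimum-cost circulation problem.

The Theorem also solves equilibrium problems whose matrix is not symmetric.

**Corollary 2.** Let $P$ be a $K$-polyhedron with an oracle, and let $Q$ and $c$ be as in (2.2). Let $D$ be an integer matrix with $\|D\|\le K$ and $x\cdot Dx\ge0$ for all $x$. Within the bounds of the Theorem, one can find $x\in P$ such that

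$$((D+Q)x+c)\cdot(y-x)\ge0\qquad(y\in P), \tag{5.3}$$

or decide that none exists.

(Proof) Put $f(x)=c\cdot x+\frac12x\cdot Qx$, and define $L(x,y)=f(x)-f(y)+(x-y)\cdot Dx$ on $P\times P$. Symmetric Gaussian elimination writes $D+D^{\mathsf T}$ as a nonnegative combination of matrices $aa^{\mathsf T}$ with short integer vectors $a$. So $L$ has the form (2.2), with a short bound in place of $K$.

A point $x\in P$ satisfies (5.3) if and only if $L(x,y)\le0$ for all $y\in P$. Moreover, $L(x,y)+L(y,x)=(x-y)\cdot D(x-y)\ge0$. Hence a solution $x$ of (5.3) gives a saddle point $(x,x)$ of value zero. Conversely, the first component of a saddle point of value zero solves (5.3). All saddle points have the same value, so one application of the Theorem suffices. □

Two of the hypotheses deserve comment. Without a bound on $B$, the problem would contain all matrix games, already when $P$ and $R$ are simplices. Also, the optimization oracles cannot be replaced by separation oracles which return an arbitrary violated row, since in that model no bound depending only on the set of rows is possible [3, Proposition 1.4].

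Our algorithm uses the ellipsoid method and basis reduction, and its polynomial has large degree. It does not improve the running time for ordinary circulations. We leave open whether the problem of Corollary 1 has a combinatorial strongly polynomial algorithm.
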